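# The Price of a Point Estimate in Repeated Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated Inverse Reinforcement Learning with trajectories, a human interrupts any action that is more than $\epsilon$-suboptimal and demonstrates how to continue. Amin, Jiang and Singh (2017) bound the number of interruptions by $\tilde O(d^2/\epsilon^2)$ for $d$ states. Their agent is *proper*: it plans with one reward estimate, formed before it sees the task. We determine the best possible bound for deterministic proper agents up to absolute constants, for $d\ge48$, small $\epsilon$ and any discount factor of at least $1/2$. It is $\Theta(d/\epsilon^2)$ if demonstrations show only states, and $\Theta(d/\epsilon)$ if they also show actions. The lower bounds extend to randomized agents when the discount factor is large enough. On the same two-action tasks, a computationally unrestricted agent that votes over rewards needs only $O(d\log(1/\epsilon))$ interruptions.

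## 1 Introduction

One reason to learn a reward function is that it can be carried to a new task. An agent that uses inverse Reinforcement Learning (IRL) summarizes a human's behavior in one reward and then optimizes that reward in whatever task comes next. We ask what this summary costs.

The repeated IRL model of Amin, Jiang and Singh (2017) makes the question precise by counting how often the human must correct the agent. If each correction reveals the exact state occupancy of an optimal policy, their ellipsoid algorithm makes $O(d^2\log(d/\epsilon))$ mistakes. If it reveals one trajectory, started where the agent erred, their bound grows to $\tilde O(d^2/\epsilon^2)$. Their lower bound is $\Omega(d\log(1/\epsilon))$. For trajectories, this leaves an exponential gap in the dependence on $\epsilon$.

We show that the polynomial dependence comes from planning with one reward. Consider a traveler who can buy a fixed ticket or pay slightly more for a flexible one. An assistant that is sure of her preferences sees no reason to pay for flexibility. She objects and buys the flexible ticket, but on most trips she never changes it, so the assistant learns almost nothing about why she wanted it. We construct a family of tasks in which this happens to *every* estimate the assistant might hold.

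Our contributions are: (1) lower bounds of $\Omega(d/\epsilon^2)$ and $\Omega(d/\epsilon)$ for deterministic proper agents, without and with action labels; (2) a proper agent that attains $O(d/\epsilon)$ from action labels, with no logarithmic or horizon factor; and (3) extensions of the lower bounds to randomized agents, under conditions on the discount factor or the dimension. Together with two short adaptations of known algorithms, these give the following minimax expected numbers of mistakes, for $d\ge48$, $\gamma\ge1/2$, small $\epsilon$, and demonstrations as long as those of Amin et al. Computation is unrestricted in the table.

| Agent | States only | States and actions |
|---|---|---|
| Deterministic and proper | $\Theta(d/\epsilon^2)$ | $\Theta(d/\epsilon)$ |
| Arbitrary | $\Theta(d\log(1/\epsilon))$ for two actions | $\Theta(d\log(1/\epsilon))$ |

The trajectory algorithm of Amin et al. lies in the top-left cell. Within its class, one factor of $d$ and the logarithms can be removed from its bound, and nothing more.

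## 2 Markov Decision Processes (MDPs)

Fix a state space $\mathcal S$ of size $d$, a finite action space $\mathcal A$ and a discount factor $\gamma\in[0,1)$. A *task* consists of an initial distribution, a transition function and a task reward $R\in\mathbb R^d$. Rewards are collected after transitions, and values are normalized.

Let $\eta_s^\pi$ be the probability vector with entries $(1-\gamma)\sum_{h\ge1}\gamma^{h-1}\Pr[s_h=\cdot\mid s_0=s;\pi]$. For $\theta\in\mathbb R^d$, the value of $\pi$ under $\theta+R$ is $V^\pi_\theta(s)=(\theta+R)^\top\eta^\pi_s$. Write $V_\theta$ and $Q_\theta$ for the optimal value functions, and define the *gap*
$$\Gamma_\theta(s,a)=V_\theta(s)-Q_\theta(s,a)\ge0 .$$
As functions of $\theta$, $V^\pi_\theta(s)$ is affine, while $V_\theta(s)$ and $Q_\theta(s,a)$ are convex. All three are 1-Lipschitz in $\|\cdot\|_\infty$, so gaps are 2-Lipschitz. We write $y_+=\max\{y,0\}$.

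## 3 Problem setup

We use the protocol of Amin et al. (2017, Section 7). The human has an unknown reward $\theta_\star\in[-1,1]^d$ and a known tolerance $\epsilon\in(0,1]$. In each round, nature reveals a task and the agent rolls out a finite trajectory of at least one step.

The human stops the agent at the first pair $(s,a)$ with $\Gamma_{\theta_\star}(s,a)>\epsilon$, if there is one. This is a **mistake**. The human then follows a deterministic stationary optimal policy $\pi^\star$ from $s$, producing $s_0=s,a_0,s_1,\dots,a_{H-1},s_H$. The agent always sees its own trajectory and where it was stopped. We consider two kinds of demonstration.

**1.** Under *state feedback*, the agent sees $s_0,\dots,s_H$.

**2.** Under *action feedback*, it also sees $a_0,\dots,a_{H-1}$.

**Definition 1.** An agent is *proper* if, before seeing the task of round $t$, it fixes an estimate $c_t\in\mathbb R^d$, and in that round it takes only actions with $\Gamma_{c_t}(s,a)=0$.

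The estimate need not be bounded or consistent with the data. Ties may be broken in any way, and memory and computation are unlimited. Algorithm 2 of Amin et al. is deterministic and proper, and it uses only state feedback.

## 4 The challenge of planning with one reward

This section is informal. Suppose a single number $\theta$ is unknown and the agent's estimate is $c$. One action, *commit*, earns a tiny sure bonus. The other, *wait*, leads with probability $p$ to a choice between the payoffs $\theta-c$ and $c-\theta$. The agent values this choice at zero, so it commits. The human values it at about $p|\theta-c|$, which can exceed $\epsilon$ when $p$ is of order $\epsilon$. Only about an $\epsilon$ fraction of demonstrations then reach the informative choice.

If actions are hidden, nature can do better. It makes the choice certain to arise, but lets it shift the transition probabilities by only $O(\epsilon)$. A demonstration now carries $O(\epsilon^2)$ information.

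The example does not yet give the claimed bounds. The agent can place $c$ near plausible values of $\theta$ and learn from whether it is stopped. It can also inflate its estimate of the state where the choice occurs. Section 6.2 closes both routes.

## 5 Agent votes over rewards

We first record what an improper agent can achieve. The argument is the halving algorithm (Littlestone, 1988), in the form that Joshi et al. (2025) use for questions with several correct answers.

**Proposition 1.** *Under action feedback, some agent makes at most $d\log_2(8/\epsilon)$ mistakes, even with $H=1$. If $|\mathcal A|=2$, it needs no demonstrations.*

*Proof.* Maintain a set $W$, initially $[-1,1]^d$, and let $W(s,a)=\{\theta\in W:\Gamma_\theta(s,a)\le\epsilon/2\}$. In state $s$, take an action $a$ that maximizes the volume of $W(s,a)$. After a mistake, replace $W$ by $W(s,a_0)\setminus W(s,a)$.

The new set is disjoint from $W(s,a)$ and has no larger volume than it, so the volume of $W$ at least halves. Points within $\ell_\infty$ distance $\epsilon/4$ of $\theta_\star$ are never removed, so the volume stays at least $(\epsilon/4)^d$. With two actions, $a_0$ is the action that the agent did not take. ∎

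This order is optimal by Theorem 3 of Amin et al. Each of their two-armed instances can be realized by a start state whose actions lead to two absorbing states.

## 6 Agent plans with one reward

### 6.1 Upper bounds

In this subsection $H\ge\log(12/\epsilon)/(1-\gamma)$, as in Amin et al., so $\gamma^H\le\epsilon/12$. For state feedback the standard projected gradient update suffices (Bärmann et al., 2017; Belogolovsky et al., 2021).

**Proposition 2.** *Under state feedback, a deterministic proper agent makes at most $3d/\epsilon^2$ mistakes in expectation.*

*Proof.* Start from $c=0$ and follow a deterministic policy $\pi$ that is optimal for $c+R$. After a mistake at $s$, let $\hat\eta=(1-\gamma)\sum_{h=1}^H\gamma^{h-1}\mathbf 1_{s_h}$, and project $c+\frac\epsilon3(\hat\eta-\eta_s^\pi)$ onto $[-1,1]^d$.

The mistake and the optimality of $\pi$ for $c+R$ give $(\theta_\star-c)^\top(\eta_s^{\pi^\star}-\eta_s^\pi)>\epsilon$. Truncation costs at most $2\gamma^H\le\epsilon/6$, and $\|\hat\eta-\eta^\pi_s\|_2^2\le2$. Hence $\|\theta_\star-c\|_2^2$ falls in expectation by at least $\frac59\epsilon^2-\frac29\epsilon^2$ per mistake. It is initially at most $d$. ∎

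With action labels, we can charge a candidate reward for each demonstrated action that it considers suboptimal. For a mistake at $(s,a)$, define the loss
$$L(\theta)=\big(\epsilon-\Gamma_\theta(s,a)\big)_++\sum_{h=0}^{H-1}\gamma^h\,\Gamma_\theta(s_h,a_h).$$
Let $\ell(\theta)$ be its expectation over the demonstration.

**Lemma 1.** *For all $\theta,\theta'\in[-1,1]^d$:*

1. *$\ell(\theta)\le4\|\theta-\theta_\star\|_\infty$.*
2. *$\mathbb E(L(\theta)-L(\theta'))^2\le12\|\theta-\theta'\|_\infty(\ell(\theta)+\ell(\theta'))$.*
3. *If $\rho$ is a distribution on $[-1,1]^d$ whose mean $c$ satisfies $\Gamma_c(s,a)=0$, then $\mathbb E_\rho\,\ell\ge2\epsilon/3$.*

The proof is in Appendix A. Part 3 says that if the mean of a distribution causes a mistake, the distribution suffers loss. Part 2 lets us compare nearby rewards with little variance, whatever the horizon.

Arrange the dyadic subcubes of $[-1,1]^d$ in a tree. A node at depth $j$ has side $\Delta_j=2^{1-j}$, and each internal node has $2^d$ children. The leaves are at the first depth $J$ with $\Delta_J\le\epsilon/12$.

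> **Algorithm 1** (Multiscale mean)
>
> 1. Give each internal node $v$ a distribution $w_v$ on its children, initially uniform. Let $\rho_v$ denote the law of the leaf center reached by descending from $v$ according to the current weights.
> 2. In each round, plan with $c_t=$ the mean of $\rho_{\rm root}$.
> 3. After a mistake, compute $L_v=\mathbb E_{\rho_v}L$ for every node. For each child $u$ of a depth-$j$ node $v$, set $X_u=\beta_j(L_v-L_u)$, where $\beta_j=2^{j/2}/400$. Multiply $w_v(u)$ by $1+X_u+X_u^2/2$, and renormalize each $w_v$.

**Theorem 1.** *Under action feedback, Algorithm 1 makes at most $6000\,d/\epsilon$ mistakes in expectation.*

*Proof.* Let $v_0,\dots,v_J$ be a root-to-leaf path of cubes containing $\theta_\star$. Put $\ell_v=\mathbb E_{\rho_v}\ell$ and $b_j=\beta_j\Delta_j=2^{-j/2}/200$.

Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$, we have $\log(1+x+x^2/2)\ge x-x^2/2$ for all real $x$. Also $\sum_uw_v(u)X_u=0$. A mistake therefore changes $\log w_{v_j}(v_{j+1})$ by at least
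$$X_{v_{j+1}}-\tfrac12X_{v_{j+1}}^2-\tfrac12\sum_uw_{v_j}(u)X_u^2 .$$
By Jensen's inequality and Lemma 1(2), $\mathbb EX_u^2\le12\beta_jb_j(\ell_{v_j}+\ell_u)$. So the expected change is at least
$$\beta_j\big[(1-18b_j)\ell_{v_j}-(1+6b_j)\ell_{v_{j+1}}\big].$$

Let $M_T$ count the mistakes in the first $T$ rounds, and let $S_j$ be the expected sum of $\ell_{v_j}$ over those mistakes. The log-weight starts at $-d\log2$ and is never positive. Thus
$$(1-18b_j)S_j\le(1+6b_j)S_{j+1}+d\log2/\beta_j .$$
We have $\prod_j\frac{1+6b_j}{1-18b_j}\le e^{27\sum_jb_j}<2$ and $\log2\cdot\sum_j\beta_j^{-1}<1000$. Iterating gives $S_0\le2S_J+2000d$.

Lemma 1(3) gives $S_0\ge\frac23\epsilon\,\mathbb EM_T$, and Lemma 1(1) gives $S_J\le\frac16\epsilon\,\mathbb EM_T$. Hence $\mathbb EM_T\le6000d/\epsilon$ for every $T$. ∎

Algorithm 1 takes time exponential in $d$. Appendix D obtains $\tilde O(d/(\epsilon(1-\gamma)^2))$ using only planning, linear algebra and convex projections.

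### 6.2 Lower bound

Our main result is that neither upper bound can be improved.

**Theorem 2.** *There are absolute constants $\kappa,\epsilon_0>0$ with the following property. Let $d\ge48$, $|\mathcal A|=2$, $\epsilon\le\epsilon_0$, $\gamma\in[1/2,1)$ and $H\ge1$. For every deterministic proper agent, there are $\theta_\star$ and an adaptive sequence of tasks with $R\in[0,1]^d$ such that, with probability at least $1/2$, the agent makes at least*

- *$\kappa d/\epsilon^2$ mistakes, if it receives state feedback;*
- *$\kappa d/\epsilon$ mistakes, if it receives action feedback.*

Larger action spaces are covered by duplicating actions.

The construction hides a string $x\in\{\pm1\}^n$ in a constant number of reward coordinates, so that each prefix of $x$ can be tested by an affine function. Write $\sigma\sqsubseteq x$ if $\sigma$ is a prefix of $x$. For an affine function $g(\theta)=g_0+\sum_{i\ge1}g_i\theta_i$, let $\|g\|=\sum_{i\ge0}|g_i|$.

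**Lemma 2** (Prefix tests). *Let $k\ge2$ and $0<r\le1/(16k)$. There are points $\theta^x\in[-1,1]^{k+1}$ for $x\in\{\pm1\}^n$, and affine functions $f_\sigma$ for strings with $1\le|\sigma|\le n$, such that*
$$f_\sigma(\theta^x)\in[1,2]\ \text{ if }\sigma\sqsubseteq x,\qquad f_\sigma(\theta^x)\le-6\ \text{ otherwise},$$
*and $\|f_\sigma\|\le20k\,r^{-2(\lceil|\sigma|/k\rceil-1)}$.*

The proof is in Appendix B. Set $f_\sigma=0$ when $\sigma$ is empty or has length $n+1$. Let $B_\sigma$ be a positive upper bound on $\|f_\sigma\|$ and on $\|f_{\sigma b}\|$ for both one-letter extensions $\sigma b$.

**States and lotteries.** We use a start state $s_{\rm in}$, two pairs of middle states, and $N=k+3$ absorbing states $e_0,e_1,\dots,e_{k+1},\bot$. The human's reward is $\theta^x$ on $e_1,\dots,e_{k+1}$ and zero on the other seven states. On the absorbing states, every task has $R(e_0)=1$ and $R=0$ elsewhere.

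For $\|g\|\le1/(2N)$, let $\Lambda(g)$ be the distribution that gives mass $1/N+g_i$ to each $e_i$ and mass $1/N-\sum_ig_i$ to $\bot$. For any $\theta\in\mathbb R^d$, the mean of $\theta+R$ under $\Lambda(g)$ exceeds its mean under $\Lambda(0)$ by
$$g[\theta]:=\sum_{i=0}^{k+1}g_i\big((\theta+R)(e_i)-(\theta+R)(\bot)\big).$$
This number does not depend on the task, and $g[\theta_\star]=g(\theta^x)$.

**Tasks.** Each string $\sigma$ with $0\le|\sigma|\le n$ labels two tasks. They differ only in which pair of middle states is *open* and which is *closed*. Call the open states $o_{-1}$ and $o_{+1}$. Define
$$q_\sigma=35NB_\sigma\epsilon,\qquad p=\begin{cases}1&\text{for state feedback,}\\q_\sigma&\text{for action feedback,}\end{cases}\qquad\alpha=\frac{5\epsilon}{4p}.$$
Our parameter choices will ensure $q_\sigma\le1$. The task starts at $s_{\rm in}$ and has the following dynamics.

- At $s_{\rm in}$, *wait* moves to each open state with probability $p/2$, and *commit* moves to each closed state with probability $p/2$. The remaining mass goes to $\bot$.
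- At a middle state, every action stays there with probability $1-\lambda$, where $\lambda=(1-\gamma)/(4\gamma)$. Otherwise the next state is drawn from a lottery.
- At a closed state, both actions use the lottery $\Lambda(\alpha f_\sigma)$.
- At $o_b$, the action *pass* uses $\Lambda(0)$ and the action *bet* uses $\Lambda(14\alpha f_{\sigma b})$. If $|\sigma|=n$ the two coincide, and we call both of them pass.

The closed states have task reward $\epsilon/4$. The open states and $s_{\rm in}$ have task reward zero. All lotteries are valid because $14\alpha B_\sigma=q_\sigma/(2Np)\le1/(2N)$. Wherever two actions coincide, the human takes the first.

**Lemma 3.** *These tasks have the following properties.*

1. *Given $c\in\mathbb R^d$, let $\sigma$ be a longest label with $f_\sigma[c]\ge0$. In one of the two tasks labeled $\sigma$, an agent that plans with $c$ must commit. It can bet only in tasks whose labels are shorter than $\sigma$.*
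2. *Waiting is never a mistake. Committing is a mistake unless the label is $x$.*
3. *In a task whose label $\sigma$ has length less than $n$, the human bets at $o_b$ if $\sigma b\sqsubseteq x$ and passes otherwise. If $35\lambda\le p$, passing is never a mistake.*

*Proof.* Suppose a middle state has reward $Y$ and the lottery used there has mean $y$. The value $U$ of entering it satisfies $U=(1-\gamma)Y+\gamma(\lambda y+(1-\lambda)U)$, so $U=(4Y+y)/5$. It follows that, for every $\theta$,
$$Q_\theta(s_{\rm in},\text{wait})-Q_\theta(s_{\rm in},\text{commit})=\frac\epsilon4\Big(7\sum_{b=\pm1}(f_{\sigma b}[\theta])_+-f_\sigma[\theta]\Big)-\frac{p\epsilon}5+\frac{2p}5\Big(\sum_{\rm open}\theta-\sum_{\rm closed}\theta\Big),\tag{1}$$
$$Q_\theta(o_b,\text{bet})-Q_\theta(o_b,\text{pass})=\frac{35\lambda\epsilon}{2p}f_{\sigma b}[\theta].\tag{2}$$

For part 1, the label $\sigma$ exists because the empty string qualifies. By maximality, the first term of (1) is nonpositive at $\theta=c$. The last term changes sign between the two tasks, so (1) is strictly negative in at least one of them. By (2), a bet at $o_b$ in a task labeled $\tau$ requires $f_{\tau b}[c]\ge0$, and hence $|\tau|<|\sigma|$.

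For part 2, the last term of (1) vanishes at $\theta_\star$. The first parenthesis is at least $7-2=5$ if $\sigma$ is a proper prefix of $x$, and at least $6$ if it is not a prefix. In both cases (1) is at least $5\epsilon/4-\epsilon/5>\epsilon$. If $\sigma=x$, then (1) lies in $[-7\epsilon/10,0)$.

Part 3 follows from (2) and Lemma 2. ∎

Longer labels have more informative demonstrations, because $q_\sigma$ is larger. They are also less likely to be prefixes of $x$. We choose the parameters so that the second effect offsets the first.

*Proof of Theorem 2.* Take $k=40$ and $r=2^{-10}$. Lemma 2 allows $B_\sigma=800\cdot2^{|\sigma|/2}$, so $q_\sigma=C\epsilon\,2^{|\sigma|/2}$ with $C=35\cdot43\cdot800$. Let $\epsilon_0=1/(100C)$, and let $n$ be the largest integer with $C\epsilon\,2^{n/2}\le1$. Then $q_\sigma\le1$ for every label, and
$$2^{-|\sigma|}q_\sigma\le C\epsilon,\qquad2^{-|\sigma|}q_\sigma^2=C^2\epsilon^2,\qquad2^{-n}<2C^2\epsilon^2.\tag{3}$$
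Set $m=\lfloor1/(100C^2\epsilon^2)\rfloor$ for state feedback, and $m=\lfloor1/(100C\epsilon)\rfloor$ for action feedback.

**One phase.** Draw $x$ uniformly. For $m$ rounds, nature computes $c_t$ from the history and presents the task given by Lemma 3(1). We show that all $m$ rounds are mistakes with probability at least $3/4$.

Consider a *reference human* who stops exactly the commits and always demonstrates wait followed by pass. Let $\mathbb P_0$ be the law of the interaction with this human. It does not depend on $x$. If the agent is undefined on some resulting history, extend it as a proper agent in any way.

Let $\mathbb P_x$ be the law with the same rule for stopping the agent, but with the true human's demonstrations in tasks whose labels are shorter than $n$. By Lemma 3, the true interaction agrees with $\mathbb P_x$ until the agent commits in a task labeled $x$.

Let $F_x$ be the event that the agent commits $m$ times, never in a task labeled $x$. The true probability of $m$ mistakes is at least $\mathbb P_x(F_x)$. Averaging over $x$ and using a union bound under $\mathbb P_0$,
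$$\mathbb E_x\mathbb P_x(F_x)\ \ge\ \mathbb P_0(m\text{ commits})-m2^{-n}-\mathbb E_x\mathrm{TV}(\mathbb P_0,\mathbb P_x).\tag{4}$$
The first term equals 1, and $m2^{-n}\le0.02$ by (3). For the last term, note that the two laws of a demonstration differ only when the label is a proper prefix of $x$.

*Action feedback.* Even for such a label $\sigma$, the demonstrations can be coupled to agree unless they enter an open state. This has probability $q_\sigma$. Under $\mathbb P_0$ the labels are independent of $x$, so
$$\mathbb E_x\mathrm{TV}(\mathbb P_0,\mathbb P_x)\le m\max_\sigma2^{-|\sigma|}q_\sigma\le0.01 .$$

*State feedback.* Pass and bet have the same probability of staying. The laws of the state sequence therefore differ only in one lottery draw, from $\Lambda(0)$ or from $\Lambda(g)$ with $\|g\|\le q_\sigma/(2N)$. Every atom of $\Lambda(g)$ has mass at least $1/(2N)$. Bounding KL divergence by $\chi^2$ divergence,
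$$\mathrm{KL}(\Lambda(0)\,\|\,\Lambda(g))\le2N\|\Lambda(0)-\Lambda(g)\|_1^2\le2N(q_\sigma/N)^2\le q_\sigma^2 .$$
The chain rule, whose expectation is taken under $\mathbb P_0$, gives
$$\mathbb E_x\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le m\max_\sigma2^{-|\sigma|}q_\sigma^2\le0.01 .$$
By Pinsker's and Jensen's inequalities, $\mathbb E_x\mathrm{TV}(\mathbb P_0,\mathbb P_x)\le0.08$.

In both cases the two subtracted terms in (4) total at most $0.1$, which proves the claim for one phase.

**Many phases.** Share the seven auxiliary states among $\lfloor(d-7)/41\rfloor\ge d/88$ disjoint copies of $e_1,\dots,e_{41}$. Give each copy an independent string and run one phase per copy. States not in use are absorbing and unreachable.

Each string is independent of the history before its phase, so each phase yields $m$ mistakes with probability at least $3/4$. By Markov's inequality, at least half of the phases do so with probability at least $1/2$. Some fixed $\theta_\star$ attains this probability, and the number of mistakes is then at least $md/176$. ∎

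## 7 Working with randomized agents

A randomized agent can hide its estimate from nature. It will then often wait, and it might learn from its own visits to the open states. Nature can prevent this by presenting long labels far more often than short ones.

**Theorem 3.** *The bounds of Theorem 2 hold for randomized proper agents if $\gamma\ge0.9$ under state feedback, or if $\gamma\ge1-\epsilon$ under action feedback. The tasks can be drawn in advance, from a distribution that depends on neither the agent nor $\theta_\star$.*

*Proof.* Keep the parameters of Theorem 2. Each condition on $\gamma$ gives $35\lambda\le p$, so passing is never a mistake.

Give every task labeled $\sigma$ the weight $K^{|\sigma|}$, where $K=20m\,2^{n+1}$, and let $Z$ be the total weight. A phase now consists of $20mZ$ independent tasks, drawn in proportion to their weights. For the analysis, truncate the phase after the round of the $m$-th commit, or at the first bet before the human reacts, whichever comes first. Define $\mathbb P_0$ and $\mathbb P_x$ on the truncated interaction.

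Neither waiting nor passing is a mistake, so the true interaction again agrees with $\mathbb P_x$ until a commit in a task labeled $x$. There are at most $m$ demonstrations. Thus (4) and the bounds on its subtracted terms still hold, and it suffices to show $\mathbb P_0(m\text{ commits})\ge0.9$.

Condition on the history and on $c_t$, and let $\sigma$ be as in Lemma 3(1). The agent commits with probability at least $K^{|\sigma|}/Z$. It bets with probability at most $2^{n+1}K^{|\sigma|-1}/Z$, which is at most $1/(20m)$ times the probability that it commits. Summing over rounds, truncation by a bet has probability at most $1/20$.

Every round has commit probability at least $1/Z$, so the expected length of the truncated phase is at most $mZ$. The tasks therefore run out with probability at most $1/20$. The phases combine as before. ∎

This sequence has $d\exp(O(\log^2(1/\epsilon)))$ rounds. Under action feedback we can also keep the discount factor fixed, at a logarithmic cost. The proof is in Appendix C.

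**Proposition 3.** *Fix $\gamma\in[1/2,1)$. Let $\epsilon$ be sufficiently small in terms of $\gamma$, and let $d\ge\lceil\log_2(1/\epsilon)\rceil+8$. For every randomized proper agent with action feedback, some $\theta_\star$ forces $\Omega\big(d/(\epsilon\log^4(1/\epsilon))\big)$ mistakes with probability at least $1/2$, on two-action tasks drawn in advance.*

## 8 Related work & Conclusions

The protocol, and the bounds that we sharpen, are due to Amin et al. (2017). The version with exact occupancies is closely related to contextual recommendation, also called online inverse linear optimization. There, proper learners achieve logarithmic regret (Gollapudi et al., 2021; Sakaue et al., 2025). The first bounds that were both polynomial in $d$ and independent of the number of rounds came from improper multiscale methods, due to Dewasurendra (see the account in Gupta et al., 2026) and Sakaue (2026). Proper learners then matched them (Cai et al., 2026; Gupta et al., 2026). Properness thus costs only a constant factor in the minimax regret of that problem. Theorem 2 shows that with sampled corrections it changes the dependence on $\epsilon$ from logarithmic to polynomial.

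For sampled demonstrations, gradient methods give $1/\epsilon^2$ rates (Belogolovsky et al., 2021). Rates of order $1/\epsilon$ are known for cloning a deterministic expert (Foster et al., 2024) and for one-step problems with an optimal demonstrator (Joshi et al., 2025). Schlaginhaufen and Kamgarpour (2026) prove fast statistical rates for IRL. These are sample complexity results. Hardness of that kind does not by itself give a mistake lower bound here, since Proposition 1 shows that an unrestricted agent needs only logarithmically many corrections.

Several of our tools are borrowed. Separating proper from improper learners through uninformative counterexamples goes back to Angluin (1990). That planning with a point estimate ignores the value of flexibility is classical in economics (Arrow and Fisher, 1974). Lemma 2 uses the standard lifting of balls to halfspaces. Algorithm 1 combines planning with a mean reward (Ramachandran and Amir, 2007), chained experts (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015), and the influence function of Catoni (2012).

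In the trajectory protocol, then, an agent that keeps its uncertainty about the reward when it acts can need exponentially fewer corrections than one that first reduces it to an estimate. We have not determined the rate for randomized proper agents with action feedback when both $d$ and $\gamma$ are fixed. We also leave open whether the horizon-free bound of Theorem 1 can be attained in polynomial time.

## References

- K. Amin, N. Jiang, S. Singh. Repeated inverse reinforcement learning. NIPS, 2017.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- K. Arrow, A. Fisher. Environmental preservation, uncertainty, and irreversibility. *Quarterly Journal of Economics*, 1974.
- A. Bärmann, S. Pokutta, O. Schneider. Emulating the expert: Inverse optimization through online learning. ICML, 2017.
- S. Belogolovsky, P. Korsunsky, S. Mannor, C. Tessler, T. Zahavy. Inverse reinforcement learning in contextual MDPs. *Machine Learning*, 2021.
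- Y. Cai et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.
- O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.
- N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.
- S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
- A. Gupta et al. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- N. Joshi et al. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
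- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- D. Ramachandran, E. Amir. Bayesian inverse reinforcement learning. IJCAI, 2007.
- S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
- S. Sakaue, T. Tsuchiya, H. Bao, T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. NeurIPS, 2025.
- A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

# Appendix

## A Proof of Lemma 1

Let $D_\theta=V_\theta-V_\theta^{\pi^\star}$. It is nonnegative, 2-Lipschitz in $\theta$ and zero at $\theta_\star$, so it is at most 4 on the cube. The Bellman equations give $D_\theta(s_h)=\Gamma_\theta(s_h,a_h)+\gamma\,\mathbb E[D_\theta(s_{h+1})\mid s_h]$. Writing $\mathbb E_h$ for expectation given $s_0,\dots,s_h$, we obtain
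$$\mathbb E_h\sum_{i=h}^{H-1}\gamma^i\Gamma_\theta(s_i,a_i)=\gamma^hD_\theta(s_h)-\gamma^H\mathbb E_hD_\theta(s_H).\tag{5}$$

*Part 1.* Since $\Gamma_{\theta_\star}(s,a)>\epsilon$, the first term of $L(\theta)$ is at most $2\|\theta-\theta_\star\|_\infty$. By (5), the rest has expectation at most $D_\theta(s)\le2\|\theta-\theta_\star\|_\infty$.

*Part 2.* Let $\Delta=\|\theta-\theta'\|_\infty$. Write $L(\theta)-L(\theta')=\sum_{h=-1}^{H-1}\xi_h$ term by term, where $\xi_{-1}$ is the difference of the first terms. It is deterministic, with $|\xi_{-1}|\le2\Delta$. For $h\ge0$, $\xi_h$ is determined by $s_h$.

Put $T_h=\sum_{i\ge h}\xi_i$. By (5), $|\mathbb E_hT_h|\le4\Delta$ for $h\ge0$, and hence $|\mathbb ET_{-1}|\le6\Delta$. Therefore
$$\mathbb E\Big(\sum_h\xi_h\Big)^2=\sum_h\mathbb E[2\xi_hT_h-\xi_h^2]\le12\Delta\sum_h\mathbb E|\xi_h|\le12\Delta(\ell(\theta)+\ell(\theta')).$$
The last step uses that every term of $L$ is nonnegative.

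*Part 3.* By convexity and the assumption on $c$,
$$\mathbb E_\rho Q_\theta(s,a)\ge Q_c(s,a)=V_c(s)\ge V_c^{\pi^\star}(s)=\mathbb E_\rho V_\theta^{\pi^\star}(s).$$
Thus $\mathbb E_\rho\Gamma_\theta(s,a)\le\mathbb E_\rho D_\theta(s)$. By (5),
$$\mathbb E_\rho\ell\ge\epsilon-\mathbb E_\rho\Gamma_\theta(s,a)+\mathbb E_\rho D_\theta(s)-4\gamma^H\ge2\epsilon/3.\qquad∎$$

## B Proof of Lemma 2

For a finite or infinite string $\sigma$, define $u(\sigma)\in\mathbb R^k$ by $u(\sigma)_i=\sum_{j\ge0}\sigma_{jk+i}\,r^j$, reading missing letters as zero. Let $\delta=r/(1-r)\le1/(12k)$. Every coordinate of $u(\sigma)$ has magnitude at most $1+\delta$.

Extend $x$ by infinitely many $+1$'s and let $u$ be the image of the extended string. Define $\theta^x=(u/2,\ \|u\|_2^2/(2k))\in[-1,1]^{k+1}$. For $|\sigma|=jk+i$ with $1\le i\le k$, put
$$D=r^{-2j}\|u-u(\sigma)\|_2^2,\qquad f_\sigma=\tfrac32+2(k-i-D).$$
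The expansion
$$\|u-u(\sigma)\|_2^2=2k\,\theta^x_{k+1}-4\sum_{l\le k}u(\sigma)_l\,\theta^x_l+\|u(\sigma)\|_2^2$$
is affine in $\theta^x$ and has coefficient norm at most $8k$. It defines $f_\sigma$ as an affine function with $\|f_\sigma\|\le\frac32+2k+16kr^{-2j}\le20kr^{-2j}$.

Suppose first that $\sigma$ and $x$ agree in their first $jk$ letters. Then $r^{-j}(u-u(\sigma))$ is within $\delta$, in each coordinate, of an integer vector. The last $k-i$ entries of that vector are $\pm1$. Each of its first $i$ entries is $0$ if the corresponding letters agree and $\pm2$ if they differ.

- If $\sigma\sqsubseteq x$, then $|D-(k-i)|\le3k\delta\le\frac14$, so $f_\sigma\in[1,2]$.
- Otherwise $D\ge(2-\delta)^2+(k-i)(1-\delta)^2\ge k-i+4-\frac14$, so $f_\sigma\le-6$.

Suppose instead that the first disagreement is at position $j'k+i'$, with $j'<j$ and $1\le i'\le k$. Coordinate $i'$ of $u-u(\sigma)$ then has magnitude at least $r^{j'}(2-2\delta)\ge r^{j-1}$. Hence $D\ge r^{-2}\ge k+4$, and again $f_\sigma\le-6$. ∎

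## C Proof of Proposition 3

Use the action-feedback tasks with $k=n=\lceil\log_2(1/\epsilon)\rceil$ and $r=1/(16n)$. We may take $B_\sigma=20n$, so every task has $p=q:=700n(n+3)\epsilon$. This is at most 1 for small $\epsilon$. By (2), betting at $o_b$ when $\sigma b\not\sqsubseteq x$ has gap at least $105\lambda\epsilon/q=\Omega(\lambda/n^2)$, which exceeds $\epsilon$ for small $\epsilon$.

Let $Z$ be the number of tasks and $m=\lfloor1/(400nq)\rfloor$. A phase has $20mZ$ independent uniform tasks and is truncated after the $m$-th commit. The reference human now stops every commit and every bet, and demonstrates only waiting and passing. By Lemma 3(1), each round has commit probability at least $1/Z$. The reference interaction therefore contains $m$ commits with probability at least $0.95$.

The true and reference interactions can be coupled to agree until one of two events occurs.

- The agent commits in a task labeled $x$. In the reference interaction, with $x$ uniform, this has probability at most $m2^{-n}\le0.01$.
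- The agent or the human enters an open state in a task labeled by a proper prefix of $x$. There are $2n$ such tasks, and each leads to an entry with probability at most $q$. The total probability is at most $20mZ\cdot(2n/Z)\cdot q\le0.1$.

So a phase yields $m=\Omega(1/(\epsilon n^3))$ mistakes with probability at least $3/4$. Combine $\lfloor(d-7)/(n+1)\rfloor=\Omega(d/n)$ phases as in Theorem 2. ∎

## D An agent based on convex optimization

**Proposition 4.** *Suppose $H\ge1$ and $H\gamma^H\le\epsilon/8$. Under action feedback, the deterministic proper agent below makes $O\big(\frac{d}{\epsilon(1-\gamma)^2}\log\frac{2}{\epsilon(1-\gamma)}\big)$ mistakes in expectation.*

The agent is an online Newton step (Hazan et al., 2007), as used by Sakaue et al. (2025) for inverse linear optimization. Here its direction aggregates all suffixes of the demonstration.

Let $\beta=50/(1-\gamma)^2$, and start from $c=0$ and $A=\beta^2I$. Follow a deterministic policy $\pi$ that is optimal for $c+R$. Let $\eta^\pi_{s,a}$ be the occupancy of taking $a$ at $s$ and then following $\pi$. After a mistake, set
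$$g=\sum_{h<H}(h+1)\gamma^h(\eta^\pi_{s_h,a_h}-\eta^\pi_{s_h}),\qquad A'=A+gg^\top .$$
Let $c'$ be the projection of $c+\beta A'^{-1}g$ onto $[-1,1]^d$ in the $A'$-norm, and continue from $(c',A')$.

*Proof.* Define $F(s)=(\theta_\star-c)^\top(\eta_s^{\pi^\star}-\eta_s^\pi)$. The optimality of the two policies gives $F\ge0$, Hölder's inequality gives $F\le4$, and the mistake gives $F(s_0)>\epsilon$. Put $F_h=F(s_h)$ and $\bar F_h=\mathbb E[F_h\mid s_{h-1}]$.

The Bellman equations give $(\theta_\star-c)^\top(\eta^\pi_{s_h,a_h}-\eta^\pi_{s_h})=F_h-\gamma\bar F_{h+1}$. Hence
$$X:=(\theta_\star-c)^\top g=\sum_{h<H}\gamma^hF_h+\sum_{h=1}^{H-1}h\gamma^h(F_h-\bar F_h)-H\gamma^H\bar F_H .$$
Let $\nu>\epsilon$ be the mean of the first sum. The second sum has mean zero, and the last term has magnitude at most $\epsilon/2$. So $\mathbb EX\ge\nu/2$.

The first sum has second moment at most $4\nu/(1-\gamma)$. The second is a martingale with second moment at most $4\nu\max_hh^2\gamma^h\le4\nu/(1-\gamma)^2$. The square of the last term is at most $\nu/4$. Thus $\mathbb EX^2\le25\nu/(1-\gamma)^2\le\beta\,\mathbb EX$.

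The projection satisfies
$$\|\theta_\star-c'\|_{A'}^2\le\|\theta_\star-c\|_A^2+X^2-2\beta X+\beta^2g^\top A'^{-1}g .$$
Moreover $g^\top A'^{-1}g\le\log(\det A'/\det A)$ and $\|g\|_2\le\beta$. Summing over the mistakes in $T$ rounds and applying Jensen's inequality,
$$\tfrac12\beta\epsilon\,\mathbb EM_T\le\beta^2d\big(1+\log(1+\mathbb EM_T/d)\big).$$
This gives $\mathbb EM_T=O\big((\beta d/\epsilon)\log(\beta/\epsilon)\big)$ for every $T$. ∎
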